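# Estimation of convolution tails: a short proof of consistency and a corrected limit law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willekens (1987) estimated the ratio of the $m$-fold convolution tail to the tail of a distribution function $F$ by a U-statistic evaluated at the order statistic $X_{n-k_n:n}$, where $k_n\to\infty$ and $k_n/n\to0$. We give a short proof that this statistic is strongly consistent, assuming only that $F$ is continuous and subexponential and that $k_n/\log n\to\infty$. The limit law $N(0,4m^2)$ stated in that report is false, owing to a sign error. With the same centring and scaling, the limit is $0$ whenever $F$ has a subexponential density, which covers all the cases considered in that theorem. With a centring at the random threshold, the limit is $N(0,m^2)$ for every continuous subexponential $F$.

**Keywords and Phrases:** subexponential distributions, U-statistics, intermediate order statistics, strong consistency, asymptotic normality.

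## 1. Introduction

Throughout, $F$ is a continuous distribution function (d.f.) on $[0,\infty)$ whose tail $\bar F=1-F$ is everywhere positive, and $m\ge2$ is a fixed integer. We write $F^{*m}$ for the $m$-th convolution power of $F$ and $\bar F^{*m}$ for its tail. If $F$ has a density $f$, then $f^{\times m}$ denotes the convolution power of $f$.

**Definition 1.1.** The d.f. $F$ belongs to the subexponential class $\mathcal S$ if $\bar F^{*2}(x)\sim2\bar F(x)$ as $x\to\infty$.

**Definition 1.2.** An eventually positive density $f$ belongs to $\mathcal{SD}$ if, as $x\to\infty$, $f^{\times2}(x)\sim2f(x)$ and $f(x-y)\sim f(x)$ for each real $y$.

These classes go back to Chistyakov [2] and to Chover, Ney and Wainger [3]. Integration shows that $f\in\mathcal{SD}$ implies $F\in\mathcal S$. From their theory we need only the textbook passage from two summands to $m$ (see [2] and [5, Corollary 4.10], respectively):

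$$F\in\mathcal S\ \Longrightarrow\ \bar F^{*m}(x)\sim m\bar F(x),\tag{1.1}$$

$$f\in\mathcal{SD}\ \Longrightarrow\ f^{\times m}(x)\sim mf(x).\tag{1.2}$$

To detect (1.1) from data, Willekens [12] proposed a U-statistic with a random threshold. He stated two main theorems, on strong consistency and on asymptotic normality. Both proofs rest on the almost sure Bahadur representation of Watts [11] and on projections of U-statistics. The first also uses a law of the iterated logarithm and interpolation between geometric subsequences. The second uses a uniform estimate in the manner of Randles [8].

The problem was taken up again by Willekens and Veraverbeke [13], whose abstract announces asymptotic normality and a representation in probability for intermediate order statistics. We know that memorandum only through its abstract, so our correction refers to [12] alone. Related diagnostics with a fixed threshold appear in [1] and [7].

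The proofs below need no Bahadur representation, projection or uniform estimate. Consistency follows from monotonicity in the threshold. The limit law follows from the fact that exactly $k_n$ observations exceed the threshold, so that the leading part of the statistic is not random. This fact also shows that **the normality theorem of [12] is false as stated**. We therefore cannot reprove it. Instead we determine the true limit of the same expression, under weaker hypotheses.

The tools are classical. Lemma 2.1 is Hoeffding's averaging argument [6, Section 5]. Bracketing a sample quantile between population quantiles is standard [10, Section 2.3]. So is conditioning on an order statistic [4, Section 2.4], which is used for tail statistics in [9], for example. The comparison of a sum with its largest term is the usual principle of a single big jump [5].

Section 2 recalls the statistic and proves one inequality. Section 3 treats consistency and Section 4 the limit law. Section 5 gives a direct counterexample to the normality theorem of [12] and locates the error.

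## 2. The statistic and an inequality

Let $X_1,X_2,\dots$ be independent with d.f. $F$, and let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of the first $n$. Let $k=k_n$ be integers with $k\to\infty$ and $k/n\to0$. For large $n$ put

$$p_n=k/n,\qquad T_n=X_{n-k:n},$$

and choose $x_n$ with $\bar F(x_n)=p_n$. Define

$$V_{n,j}(x)=\binom nj^{-1}\sum_{1\le i_1<\dots<i_j\le n}I(X_{i_1}+\dots+X_{i_j}>x),\qquad U_n(x)=\frac nk\,V_{n,m}(x).$$

The statistic of [12] is $U_n(T_n)$.

Both theorems of [12] assume $k/\log^3n\to\infty$ and the following conditions of Watts. The density $f$ is positive and differentiable near infinity, and for some function $v(x)=O(x)$ the quantities

$$\frac{\bar F(x)}{v(x)f(x)},\qquad\frac{\bar F(x)|f'(x+y)|}{f(x)^2},\qquad\frac{f(x+y)}{f(x)},\qquad\frac{f(x)}{f(x+y)}\tag{2.1}$$

stay bounded when $x\to\infty$ and $y=o(v(x))$.

Theorem 3.1 of [12] states that $U_n(T_n)\to m$ a.s. It assumes in addition that $f\in\mathcal{SD}$, that $(k_n)$ is regularly varying, and two more conditions on $\bar F$. Theorem 4.1 of [12] assumes instead that

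$$(f^{\times2})'(x)/f'(x)\to2\qquad(x\to\infty),\tag{2.2}$$

and asserts that

$$D_n:=\sqrt k\left(U_n(T_n)-\frac{\bar F^{*m}(x_n)}{\bar F(x_n)}\right)\tag{2.3}$$

converges in distribution to $N(0,4m^2)$.

The following lemma serves for both of our theorems.

**Lemma 2.1** (Hoeffding). *Let $Y_1,\dots,Y_N$ be i.i.d. and let $h$ be a symmetric $\{0,1\}$-valued function of $j\le N$ variables. Let $W$ be the average of $h(Y_{i_1},\dots,Y_{i_j})$ over all $i_1<\dots<i_j$. Put $q=EW$ and $\ell=\lfloor N/j\rfloor$. Then, for $0<\delta\le1$,*

$$\operatorname{Var}W\le q/\ell,\qquad P(|W-q|\ge\delta q)\le2e^{-\delta^2\ell q/4}.$$

**Proof.** For a permutation $\pi$ of $\{1,\dots,N\}$, cut $Y_{\pi(1)},\dots,Y_{\pi(j\ell)}$ into $\ell$ consecutive blocks of length $j$. Let $B_\pi$ count the blocks on which $h=1$. Each $B_\pi$ is binomial $(\ell,q)$, and $\ell W$ is their average. Jensen's inequality therefore gives $\operatorname{Var}(\ell W)\le\ell q$ and

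$$Ee^{\lambda\ell(W-q)}\le e^{\ell q(e^\lambda-1-\lambda)}\le e^{\ell q\lambda^2}\qquad(|\lambda|\le1).$$

Apply Markov's inequality with $\lambda=\pm\delta/2$. $\square$

**Remark.** Condition (2.2) implies $f\in\mathcal{SD}$, as noted in [12]. We check this to confirm that our results cover the hypotheses of that report.

Under (2.2) both derivatives are eventually nonzero. Hence the integrable functions $f$ and $f^{\times2}$ are eventually monotone and decrease to $0$, and l'Hôpital's rule gives $f^{\times2}\sim2f$. For fixed $y>0$ and large $x$,

$$\tfrac12f^{\times2}(x)=\int_0^{x/2}f(x-u)f(u)\,du\ge f(x)F(y)+f(x-y)\{F(x/2)-F(y)\}.$$

Dividing by $f(x)$ yields $\limsup f(x-y)/f(x)\le1$. The ratio is eventually at least $1$ by monotonicity, so it tends to $1$. The case $y<0$ follows by a shift of $x$.

## 3. Strong consistency of $U_n(X_{n-k_n:n})$

**Theorem 3.1.** *Let $F\in\mathcal S$ be continuous. If $k_n/n\to0$ and $k_n/\log n\to\infty$, then*

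$$U_n(X_{n-k_n:n})\to m\quad\text{a.s.}$$

**Proof.** Fix $c>0$ and, for large $n$, choose $t_n$ with $\bar F(t_n)=cp_n$. Then $t_n\to\infty$. Let $j\in\{1,m\}$. Since $\bar F^{*j}\ge\bar F$ and $\lfloor n/j\rfloor\ge n/(2j)$, Lemma 2.1 gives

$$P\left(\left|\frac{V_{n,j}(t_n)}{\bar F^{*j}(t_n)}-1\right|\ge\delta\right)\le2e^{-\delta^2ck_n/(8j)}.$$

This is summable in $n$ for every $\delta\in(0,1]$. By the Borel–Cantelli lemma and (1.1),

$$\frac nk\,V_{n,j}(t_n)\to jc\quad\text{a.s.}\qquad(j=1,m).\tag{3.1}$$

Let $0<\epsilon<1$, and let $a_n$ and $b_n$ be the sequences $t_n$ for $c=1+\epsilon$ and $c=1-\epsilon$. By (3.1) with $j=1$, almost surely for all large $n$, more than $k$ observations exceed $a_n$ and fewer than $k$ exceed $b_n$. Thus $a_n\le T_n\le b_n$. Since $U_n$ is nonincreasing,

$$U_n(b_n)\le U_n(T_n)\le U_n(a_n).$$

By (3.1) with $j=m$, the outer terms tend a.s. to $m(1-\epsilon)$ and $m(1+\epsilon)$. Let $\epsilon\downarrow0$ along a sequence. $\square$

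This contains Theorem 3.1 of [12].

## 4. Asymptotic distribution of $U_n(X_{n-k_n:n})$

**Theorem 4.1.** *Let $F\in\mathcal S$ be continuous, and let $k_n\to\infty$ and $k_n/n\to0$.*

*(i) With centring at the random threshold,*

$$\sqrt{k_n}\left(U_n(X_{n-k_n:n})-\frac n{k_n}\bar F^{*m}(X_{n-k_n:n})\right)\xrightarrow{d}N(0,m^2).$$

*(ii) If $F$ has a density $f\in\mathcal{SD}$, in particular under the hypotheses of [12, Theorem 4.1], then*

$$\sqrt{k_n}\left(U_n(X_{n-k_n:n})-\frac{\bar F^{*m}(x_n)}{\bar F(x_n)}\right)\xrightarrow{p}0.$$

**Proof.** Put $Z_n=(n\bar F(T_n)-k)/\sqrt k$. The variable $\bar F(T_n)$ is the $(k+1)$-th smallest of $n$ independent uniform variables. Hence $P(Z_n\le z)=P(B>k)$, where $B$ is binomial with mean $k+z\sqrt k$ and variance asymptotic to $k$. The binomial central limit theorem gives

$$Z_n\xrightarrow{d}N(0,1).\tag{4.1}$$

In particular, $\bar F(T_n)/p_n\to1$ and $T_n\to\infty$ in probability.

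Split the quantity (2.3) as $D_n=A_n+A_n'$, where

$$A_n=\frac n{\sqrt k}\{V_{n,m}(T_n)-\bar F^{*m}(T_n)\},\qquad A_n'=\frac n{\sqrt k}\{\bar F^{*m}(T_n)-\bar F^{*m}(x_n)\}.$$

The expression in (i) is $A_n$. So (i) follows from (4.1) and Lemma 4.2 below, and (ii) follows by adding Lemmas 4.2 and 4.3. $\square$

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1(i), $A_n=-mZ_n+o_p(1)$.*

**Proof.** For $t$ with $F(t)>0$, let

$$q(t)=P\Big(X_1+\dots+X_m>t\ \Big|\ \max_{i\le m}X_i\le t\Big).$$

The sum exceeds $t$ whenever the maximum does, so

$$\bar F^{*m}(t)=1-F(t)^m\{1-q(t)\}.\tag{4.2}$$

Since $1-F(t)^m\sim m\bar F(t)$, relation (1.1) gives $q(t)=o(\bar F(t))$. Hence $q(T_n)=o_p(k/n)$.

We next obtain the sample version of (4.2). Almost surely there are no ties, so exactly $N=n-k-1$ observations lie below $T_n$. Let $W_n$ be the proportion of the $m$-subsets of these whose sum exceeds $T_n$.

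An $m$-subset of the whole sample with sum at most $T_n$ either contains the observation $T_n$ or consists of observations below $T_n$. The first kind makes up a proportion at most $m/n$ of all $m$-subsets. Also $\binom Nm/\binom nm=(1-p_n)^m+O(1/n)$. Therefore

$$V_{n,m}(T_n)=1-(1-p_n)^m(1-W_n)+O(1/n).\tag{4.3}$$

Condition on $T_n=t$ and on which indices lie below, at and above the threshold. This imposes on each of the other observations only its own constraint, $X_i<t$ or $X_i>t$. The $N$ lower observations are thus conditionally i.i.d. with d.f. $F(x)/F(t)$ on $[0,t]$. By Lemma 2.1, $W_n$ has conditional mean $q(T_n)$ and conditional variance at most

$$q(T_n)/\lfloor N/m\rfloor=o_p(k/n^2).$$

The conditional Chebyshev inequality and bounded convergence now give $W_n=q(T_n)+o_p(\sqrt k/n)$.

Insert this in (4.3), subtract (4.2) at $t=T_n$, and use $k\to\infty$ to absorb the $O(1/n)$ term:

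$$A_n=\frac n{\sqrt k}\{F(T_n)^m-(1-p_n)^m\}\{1-q(T_n)\}+o_p(1).$$

Here $F(T_n)=1-p_n-Z_n\sqrt k/n$. By the mean value theorem, the right side equals $-mZ_n+o_p(1)$. $\square$

**Lemma 4.3.** *Under the hypotheses of Theorem 4.1(ii), $A_n'=mZ_n+o_p(1)$.*

**Proof.** With oriented integrals,

$$A_n'=\frac n{\sqrt k}\int_{T_n}^{x_n}f^{\times m}(y)\,dy,\qquad Z_n=\frac n{\sqrt k}\int_{T_n}^{x_n}f(y)\,dy.$$

Once $\min(T_n,x_n)$ lies in the region where $f>0$, it follows that

$$|A_n'-mZ_n|\le|Z_n|\sup_{y\ge\min(T_n,x_n)}\left|\frac{f^{\times m}(y)}{f(y)}-m\right|.$$

The right side tends to $0$ in probability by (1.2) and (4.1). $\square$

## 5. Comments and concluding remarks

**1.** Theorem 4.1(ii) contradicts [12, Theorem 4.1] for every $F$ and $(k_n)$ satisfying the hypotheses of the latter. The following example shows that those hypotheses can be met, and refutes the conclusion without using Section 4.

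Take $m=2$, $\bar F(x)=1/(1+x)$ and $k=\lfloor\sqrt n\rfloor$. With $v(x)=x$, the four quantities in (2.1) tend to $1,2,1,1$. Partial fractions give

$$\bar F^{*2}(x)=\frac2{2+x}+\frac{2\log(1+x)}{(2+x)^2}.$$

Thus $(f^{\times2})'(x)\sim-4x^{-3}\sim2f'(x)$, which is (2.2). Since $1+x_n=1/p_n$, the same formula gives

$$\bar F^{*2}(x_n)/\bar F(x_n)\le2+2p_n\log(1/p_n).$$

On the other hand, every pair containing one of the $k$ largest observations has sum above $T_n$. So, almost surely,

$$U_n(T_n)\ge\frac1{p_n}\left\{1-\binom{n-k}2\Big/\binom n2\right\}\ge\frac{1-(1-p_n)^2}{p_n}=2-p_n.$$

Consequently

$$D_n\ge-\sqrt k\,p_n\{1+2\log(1/p_n)\},$$

and this deterministic bound tends to $0$. No limit law of $D_n$ can put mass on $(-\infty,0)$, so $N(0,16)$ is impossible.

**2.** The error in [12] lies in its Taylor expansion (4.4), where the derivative of $\bar F^{*m}$ is taken to be $f^{\times m}$ instead of $-f^{\times m}$. This reverses the sign of the indicator terms in its formula (4.8). The two contributions identified in our Lemmas 4.2 and 4.3 then reinforce each other, giving the variance $(m+m)^2$ in place of $(m-m)^2$.

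Corollaries 5.1 and 5.2 of [12] inherit the error. If $f\in\mathcal{SD}$ and $\sqrt k\,\{\bar F^{*m}(x_n)/\bar F(x_n)-m\}\to0$, then Theorem 4.1(ii) gives $\sqrt k\,(U_n(T_n)-m)\to0$ in probability. A test calibrated by $N(0,4m^2)$ then rejects with probability tending to $0$. We do not address the limit of $U_n(T_n)$ under a normalisation finer than $\sqrt k$.

**3.** The proof of Theorem 3.1 does not use the value of the limit in (1.1). If $F$ is continuous and $\bar F^{*m}(x)/\bar F(x)\to c_m<\infty$, it gives $U_n(T_n)\to c_m$ a.s. for the same sequences $(k_n)$.
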